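\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{example}{\textbf{Example}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Pst}{P^{\textsf{static}}}
\newcommand{\Pmo}{P^{\textsf{mobile}}}

\begin{document}

\title{Asymptotically Optimal Timely Throughput and Reliability of Topology-Transparent Scheduling in Large Dense MANETs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a topology-transparent mobile ad hoc network (MANET), $N$ transmitters choose their slots without feedback, knowing only that each receiver has at most $D$ interferers. A collision-free packet is received with probability $p$, and a message expires after $T$ slots. Deng, Liu, Zhang and Wong computed the timely throughput of sequences with one collision-free slot per period, and left the optimization over all policies open. We study its worst-case version for a common $p$, as $D$ and $N/D$ tend to infinity. We first determine the limiting optimal timely throughput as a function of $T/D$. For $p<1$ we then determine the exponent of the optimal loss probability on the scale $T/D$ in two ranges. It is $\max_{\lambda>0}\{-\lambda\ln(1-pe^{-\lambda})\}$ when $D\ll T\ll D^2\log_DN$, for static and mobile networks alike. It rises to $-e^{-1}\ln(1-p)$ for static networks when $T\gg D^2\ln N$. For erasure-coded messages we obtain the exponent at every rate below capacity, in the second range and in the part of the first range with $T\gg D^2$. The converses hold for all deterministic and randomized policies.
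\end{abstract}

\section{Introduction}
A schedule is \emph{topology-transparent} when it is chosen without knowing which nodes interfere with which. Such schedules suit vehicular and aerial networks, whose topology changes too quickly to be tracked. The usual choices are slotted ALOHA, time division multiple access (TDMA), and the Galois field (GF) sequences of Chlamtac and Farag\'o \cite{CF}.

Deng, Liu, Zhang and Wong \cite{DLZW} studied these schemes under a hard deadline of $T$ slots. Their main result \cite[Theorem 1]{DLZW} gives the timely throughput of a sequence of period $L$ with one collision-free slot per period. That value is at most $pT/L$, where $p$ is the channel quality. If there are $N\ge D^2$ transmitters and each receiver has up to $D$ interferers, the period must be at least of order $D^2\log_DN$ \cite{DR,Fur}. The guarantee therefore vanishes for deadlines of smaller order. The same paper poses the optimization over all distributed policies but does not solve it.

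Related problems have been studied elsewhere. Repeating a packet in a fixed number of random slots is a known access method \cite{CR,Xu}, and its analysis resembles that of a Bloom filter \cite{Bloom}. In noiseless group testing, M\'ezard and Toninelli \cite{MT} and Aldridge \cite{Ald} derived converses from a correlation inequality. Adapted to scheduling, that method has an additive error $e^{-\Theta(D)}$, which hides the loss probability once $T$ reaches order $D^2$. Alon, Gilboa and Gueron \cite{AGG} asked how unlikely it can be that a random subset of a $T$-element set is covered by $D$ independent copies. This corresponds to a perfect channel and unbounded $N$. Hunter, Milojevi\'c, Sudakov and Tomon \cite[Lemma 1.11]{HMST} proved the lower bound $2^{-T/D-2}$ for $T\ge D$. These results do not give the optimum for an unreliable channel or for coded messages.

We assume a common channel quality $p$. In the first three items below, $D$ and $N/D$ tend to infinity. We make the following contributions.
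\begin{itemize}
\item We determine the best worst-case timely throughput over all policies, up to an error that vanishes uniformly in $T$ (Theorem~\ref{thm:thr}). It is already bounded away from zero when $T$ is of order $D$.
\item For $p<1$, we determine the exponent of the optimal loss probability when $D\ll T\ll D^2\log_DN$. We show that static networks have a strictly larger exponent when $T\gg D^2\ln N$, and we determine it too (Theorem~\ref{thm:exp}).
\item For $p<1$ and $T\gg D^2$, we obtain both exponents for erasure-coded messages at every rate below capacity (also Theorem~\ref{thm:exp}).
\item For single-packet messages, we prove that TDMA is exactly optimal among all policies whenever $D\ge(N-1)/2$ (Proposition~\ref{prop:tdma}).
\end{itemize}

Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:scheme} the schemes. Sec.~\ref{sec:main} states the two theorems, and Sec.~\ref{sec:comp} compares them with earlier results. The longer proofs are in the Appendix.

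\section{System Model}\label{sec:model}
\textbf{Network Topology.} We use the model of \cite{DLZW}. There are $N$ transmitter-receiver pairs in the plane, and the two nodes of a pair are within distance $\Delta$. Every other transmitter within distance $\Delta$ of a receiver is an \emph{interferer} of it. No disc of radius $\Delta$ contains more than $D+1$ transmitters. A slot is \emph{collision-free} for pair $i$ if transmitter $i$ sends and all interferers of receiver $i$ are silent. A packet sent in such a slot is received with probability $p$, independently of everything else. All other packets are lost.

A \emph{static} topology never changes. A \emph{mobile} topology is any sequence of admissible topologies, one per slot, fixed independently of the random choices of the policy.

\textbf{Delay-Constrained Traffic Pattern.} Time is divided into frames of $T$ slots. Each transmitter has one message per frame. The message is delivered if at least $K$ of its packets are received within that frame. The model of \cite{DLZW} is $K=1$, and larger $K$ describes an ideal erasure code. With $n$ collision-free slots, a message is lost with probability
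\[
\phi(n)=\PP\{\mathrm{Bin}(n,p)<K\}.
\]
The \emph{timely throughput} $R_i$ is the lower limit of the expected fraction of messages of pair $i$ that are delivered.

\textbf{Distributed Scheduling.} There is no feedback. A policy is thus any joint distribution of the $N$ infinite transmission sequences, independent of the topology and the channel. Shared randomness is allowed. Define
\[
\Pst=\inf_{\text{policies}}\ \sup_{\text{static topologies}}\Big(1-\frac1N\sum_{i=1}^NR_i\Big),
\]
and define $\Pmo$ in the same way with mobile topologies. Then $\Pst\le\Pmo$. We prove every converse for static topologies, so it also applies to the slowly changing topologies of \cite{DLZW}.

We write $[n]=\{1,\dots,n\}$, and $d(\cdot\|\cdot)$ for binary relative entropy. Entropy $H$ and mutual information $I$ are in nats.

\section{Probabilistic and Deterministic Schemes}\label{sec:scheme}
\subsection{The Sub-Frame Scheme}
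The following is a form of random repetition \cite{CR,Xu}. Given $\lambda>0$, put $n=\lceil D/\lambda\rceil+1$ and form $w=\lfloor T/n\rfloor$ disjoint sub-frames of $n$ slots. Every transmitter sends in one uniformly random slot of each sub-frame, all choices being independent.

\begin{lemma}\label{lem:ach}
For every mobile topology and every $\zeta\ge0$, each message is lost with probability at most
\[
e^{\zeta(K-1)}\big[1-p(1-e^{-\zeta})e^{-\lambda}\big]^w .
\]
\end{lemma}
\begin{IEEEproof}
The sub-frames succeed independently, each with probability at least $p(1-1/n)^D\ge pe^{-\lambda}$. Apply the Chernoff bound.
\end{IEEEproof}

\subsection{Periodic Sequences}
For static topologies, random choices can be replaced by periodic sequences, at the price of a long period.

\begin{proposition}\label{prop:det}
Suppose that a random schedule for one frame has loss probability at most $P>0$ for every pair and every fixed set of $D$ interferers. For $0<\epsilon\le1$ let $F=\lceil3(D+2)\ln N/(\epsilon^2P)\rceil$. Then there are deterministic sequences of period $FT$ with $R_i\ge1-(1+\epsilon)P$ for every $i$ and every static topology.
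\end{proposition}
\begin{IEEEproof}
Sample $F$ frames independently and repeat them. For a given pair and interferer set, the average loss probability exceeds $(1+\epsilon)P$ with probability at most $e^{-\epsilon^2PF/3}\le N^{-D-2}$. There are at most $N^{D+1}$ such choices.
\end{IEEEproof}

\section{Optimal Timely Throughput and Reliability}\label{sec:main}
Put $f_p(0)=1$ and
\[
f_p(\tau)=\min_{w\in\{1,2,\dots\}}\big(1-pe^{-w/\tau}\big)^w\qquad(\tau>0).
\]
Let $\ell_p$ be the greatest convex function on $[0,\infty)$ that lies below $f_p$.

\begin{theorem}\label{thm:thr}
Let $K=1$ and fix $p\in(0,1]$. If $D\to\infty$ and $N/D\to\infty$, then the optimal timely throughputs $1-\Pst$ and $1-\Pmo$ both equal
\[
1-\ell_p(T/D)+o(1),
\]
uniformly in $T$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:thr}.
\end{IEEEproof}

\begin{example}
We have $(1-pe^{-w/\tau})^w\ge1-wpe^{-w/\tau}\ge1-p\tau/e$, and $f_p$ meets this line at $\tau=0$ and $\tau=1$. So for $T\le D$ the optimum is $pT/(eD)+o(1)$.
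\end{example}

When $T/D\to\infty$ the throughput tends to one, and the question is how fast the loss vanishes. Define
\begin{align}
\kappa(p)&=\max_{\lambda>0}\big\{-\lambda\ln(1-pe^{-\lambda})\big\},\label{eq:kappa}\\
\cE_p(x)&=\sup_{\zeta\ge0}\big\{\kappa\big(p(1-e^{-\zeta})\big)-\zeta x\big\}.\nonumber
\end{align}
In particular, $\cE_p(0)=\kappa(p)$. The next theorem is our main result.

\begin{theorem}\label{thm:exp}
Fix $p\in(0,1)$ and $x\in[0,p/e)$. Let $D$, $N/D$ and $T/D$ tend to infinity, with $KD/T\to x$.
\begin{itemize}
\item Case 1: Suppose that $T=o(D^2\log_DN)$, and that either $K=1$ or $T/D^2\to\infty$. Then $\Pst$ and $\Pmo$ both equal
\[
\exp\Big\{-\big(\cE_p(x)+o(1)\big)\frac TD\Big\}.
\]
\item Case 2: Suppose that $T/(D^2\ln N)\to\infty$. Then
\[
\Pst=\exp\Big\{-\big(e^{-1}d(ex\|p)+o(1)\big)\frac TD\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendices~\ref{app:exp}--\ref{app:conv}.
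\end{IEEEproof}

In both theorems, the schemes give the stated performance to every pair individually. The exponent in Case 2 is strictly larger than in Case 1, because $\kappa(p')<-e^{-1}\ln(1-p')$ for $0<p'<1$. So in Case 1 even a frozen topology does not improve the exponent, whereas in Case 2 well-chosen sequences beat the sub-frame scheme.

All converses start from one reduction. For sets $S_1,\dots,S_N\subseteq[T]$, choose $J$ uniformly from $[N]$, and choose $D$ other distinct indices uniformly. Let $X$ count the elements of $S_J$ that lie in none of those $D$ sets, and put
\[
\Lambda=\Lambda(S_1,\dots,S_N)=\E\,\phi(X).
\]

\begin{lemma}\label{lem:red}
If $N>2D$, then $\Pst\ge\min_{S_1,\dots,S_N}\Lambda$.
\end{lemma}
\begin{IEEEproof}
Place the transmitters on a regular $N$-gon of circumradius $\Delta/\sin(\pi D/N)$. A disc of radius $\Delta$ meets the circumcircle in an arc of angle at most $2\pi D/N$, so it contains at most $D+1$ of them. Put the receiver of vertex $v$ midway between vertices $v$ and $v+D$. It has exactly $D$ interferers.

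Assign the pairs to these positions by a uniformly random permutation. In each frame, the sets $S_i$ of slots used are independent of the permutation. Hence the average loss in each frame is at least $\min\Lambda$. By Fatou's lemma, some permutation gives $N^{-1}\sum_iR_i\le1-\min\Lambda$.
\end{IEEEproof}

The hard part of Theorem~\ref{thm:exp} is Case 1 with $T$ at least of order $D^2$. There we choose the interferers one at a time, forcing each to hit a small random sample of the slots that are still collision-free. A potential function sets the sampling rates and bounds the relative entropy of this biased choice.

\section{Theoretical Comparison}\label{sec:comp}
Throughout this section $K=1$.

\subsection{Comparison with One Collision-Free Slot per Period}
The throughput in \cite[Theorem 1]{DLZW} is at most $pT/L$. To guarantee a collision-free slot in every topology, the sequences must form a $D$-cover-free family. This forces $L\ge\min\{N,(D+1)^2\}$ \cite{HZ}. It also forces $L\ge cD^2\log_DN$ for $N\ge D^2$ and $D\ge2$, with an absolute $c>0$ \cite{DR,Fur}.

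Hence this guarantee tends to zero when $T=\Theta(D)$ in Theorem~\ref{thm:thr}, where the optimum stays bounded away from zero. For $N\ge D^2$ it also tends to zero throughout Case 1 of Theorem~\ref{thm:exp}, where the optimum tends to one. GF sequences can do much better than their guarantee, as \cite{DLZW} observes, but our converses apply to them as well.

\subsection{Comparison with ALOHA and with Covering Bounds}
When $T/D\to\tau$, the ALOHA guarantee in \cite{DLZW} tends to $1-e^{-p\tau/e}$. Since $f_p(w)\le(1-p/e)^w$ for integers $w\ge0$, convexity gives
\[
\ell_p(\tau)\le(1-p/e)^{\lfloor\tau\rfloor}\big(1-(\tau-\lfloor\tau\rfloor)p/e\big)<e^{-p\tau/e}\qquad(\tau>0).
\]
So the ALOHA guarantee is below the optimum for every $\tau>0$. Its exponent $p/e$ is also below $\kappa(p)$.

For unbounded $N$, one can apply \cite[Lemma 1.11]{HMST} to the slots that the channel does not erase. This bounds the exponent by $p\ln2$. No improvement of the perfect-channel constant would make this argument tight. That constant is at least $\kappa(1)$ by Lemma~\ref{lem:ach}, while $\kappa(p)<p\kappa(1)$ for $p<1$. Table~\ref{tab} lists the exponents.

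\begin{table}[t]
\centering
\caption{Loss exponents on the scale $T/D$, for $K=1$ and $p<1$.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
 & Exponent & $p=0.8$\\\hline
ALOHA guarantee \cite{DLZW} & $p/e$ & $0.294$\\\hline
Optimum in Case 1 & $\kappa(p)$ & $0.356$\\\hline
Upper bound from \cite{HMST}, unbounded $N$ & $p\ln2$ & $0.555$\\\hline
Optimum in Case 2, static topologies & $-e^{-1}\ln(1-p)$ & $0.592$\\\hline
\end{tabular}
\end{table}

\subsection{Comparison with TDMA}
By \cite[Proposition 3]{DLZW}, TDMA is at least as good as the GF scheme when $D=N-1$ and $N$ is a prime power. It is in fact optimal among all policies over a wider range.

\begin{proposition}\label{prop:tdma}
If $D\ge(N-1)/2$, then TDMA attains $\Pst=\Pmo$ for all $T$ and $p$. If $D<(N-1)/2$ and $T\le N/2$, it attains neither.
\end{proposition}
\begin{IEEEproof}
There is a topology of density $D_0=\lfloor N/2\rfloor$ in which every receiver has $D_0$ interferers. For odd $N$ use the polygon of Lemma~\ref{lem:red}, and for $N=2$ put all nodes together. For even $N\ge4$, use the polygon with parameters $N-1$ and $D_0-1$. Add a transmitter at the center, which every receiver hears, and put its receiver at the position of another receiver.

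Label the pairs at random. A slot used by $m$ transmitters then yields on average at most $m(1-D_0/(N-1))^{m-1}\le m2^{1-m}\le1$ collision-free packets. So a pair has on average at most $T/N$ collision-free slots per frame. By Jensen's inequality, the loss is at least the value at $T/N$ of the piecewise linear interpolation of $n\mapsto(1-p)^n$. This is the loss of TDMA \cite[Theorem 1]{DLZW}.

For the second claim, give each slot to two transmitters, using a fresh uniformly random list of $2T$ distinct transmitters in each frame. Every pair then has throughput at least $(2pT/N)(1-D/(N-1))>pT/N$.
\end{IEEEproof}

\section{Conclusion}
For large dense networks with a common channel quality, we have found the optimal worst-case timely throughput. For unreliable channels we have also found the optimal loss exponent in two ranges of deadlines. Theorem~\ref{thm:exp} does not cover deadlines between the orders $D^2\log_DN$ and $D^2\ln N$. This is the same factor $\ln D$ that separates the classical bounds for cover-free families. Coded messages with $T=O(D^2)$, unequal channel qualities, and the exact optimum for fixed $D<(N-1)/2$ are also not settled here.

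\appendix

In all converses we fix arbitrary sets $S_1,\dots,S_N\subseteq[T]$ and bound $\Lambda$ from below, uniformly over the sets. This suffices by Lemma~\ref{lem:red}. Let $m_t$ be the number of sets that contain $t$. Since $v(1-v)^n\le1/(en)$ on $[0,1]$, we have
\begin{equation}\label{eq:mean}
\sum_{t=1}^T\frac{m_t}N\Big(1-\frac{m_t-1}{N-1}\Big)^n\le\frac T{en}+\frac TN\qquad(n\ge1).
\end{equation}
We also use the following fact, which holds because $2(1-pe^{-v})>v$ on $(0,1]$:
\begin{equation}\label{eq:mono}
v\mapsto v^2/(e^v-p)\ \text{ is strictly increasing on }(0,1],\ \text{for }0<p\le1.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:thr}}\label{app:thr}
By \eqref{eq:kappa}, $f_p(\tau)\ge e^{-\kappa(p)\tau}$. Also $f_p(\tau)\to0$ as $\tau\to\infty$. Thus $\ell_p$ is positive, continuous and decreasing, with $\ell_p(0)=1$ and limit $0$. By passing to subsequences, we may assume $T/D\to\tau\in[0,\infty]$. Lemma~\ref{lem:ach} settles $\tau=\infty$, so let $\tau<\infty$.

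\subsubsection{Achievability}
The case $\tau=0$ is trivial. Otherwise take $\alpha_1,\alpha_2>0$ with sum one, and $\tau_1,\tau_2\ge0$ with $\alpha_1\tau_1+\alpha_2\tau_2=\tau$. For $z=1,2$, let $w_z$ attain $f_p(\tau_z)$. Form zone $z$ from $w_z$ sub-frames of $n_z=\lfloor\alpha_z\tau_zT/(\tau w_z)\rfloor$ slots, and leave it empty if $\tau_z=0$. The two zones fit in one frame.

In each frame, every transmitter independently picks zone $z$ with probability $\alpha_z$, and sends in one uniform slot of each of its sub-frames. Fix a receiver. By Hoeffding's inequality and $T=O(D)$, with probability $1-o(1)$ it has in every slot at most $\alpha_zD+D^{2/3}$ interferers that picked zone $z$. Given such zone choices, the sub-frames succeed independently, with probability at least $pe^{-w_z/\tau_z}-o(1)$ in zone $z$. The loss is therefore at most $\alpha_1f_p(\tau_1)+\alpha_2f_p(\tau_2)+o(1)$. The infimum of these mixtures is $\ell_p(\tau)$.

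\subsubsection{A product inequality}
We claim that for all $\lambda_1,\dots,\lambda_w>0$,
\begin{equation}\label{eq:prod}
\prod_j(1-pe^{-\lambda_j})\ge\ell_p\Big(\sum_j1/\lambda_j\Big).
\end{equation}
This is trivial for $w=0$. Otherwise let $v\mapsto\alpha-\nu v$ support $\ell_p$ at $\sum_j1/\lambda_j$, so that $\nu>0$. It suffices to show that
\[
\prod_j(1-pe^{-1/v_j})+\nu\sum_jv_j\ge\alpha\quad\text{on }[0,\infty)^w,
\]
where a factor with $v_j=0$ is one.

Consider a minimizer, and a coordinate $v_j=1/\lambda>0$. Let $\Pi$ be the product, and let $\Pi_j$ be the product without factor $j$. Stationarity gives $\nu=\Pi_jp\lambda^2e^{-\lambda}$. Comparison with $v_j=0$ gives $\nu/\lambda\le\Pi_jpe^{-\lambda}$. Hence $\lambda\le1$ and $\nu/\Pi=p\lambda^2/(e^\lambda-p)$. By \eqref{eq:mono}, all positive coordinates are equal. With $v=\sum_jv_j$, the minimum is then at least $f_p(v)+\nu v\ge\alpha$.

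\subsubsection{Converse}
We use the correlation argument of \cite{MT,Ald}. Fix $\epsilon\in(0,1)$. Let each other transmitter interfere independently with probability $\pi=(1-\epsilon)D/N$. More than $D$ interfere with probability at most $e^{-\epsilon^2D/2}$. A set of at most $D$ can be extended to a uniform set of size $D$, which does not decrease the loss. Nonnegative increasing functions of independent bits are positively correlated \cite{Harris}, so
\begin{equation}\label{eq:harris}
\Lambda\ge\frac1N\sum_{i=1}^N\prod_{t\in S_i}\big(1-p(1-\pi)^{m_t-1}\big)-e^{-\epsilon^2D/2}.
\end{equation}

Call $t$ \emph{heavy} if $m_t\ge1/\epsilon$, and put $\lambda_t=(1-\epsilon)^2Dm_t/N$. For heavy $t$ we have $(1-\pi)^{m_t-1}\le e^{-\lambda_t}$, and
\begin{equation}\label{eq:kraft}
\frac1N\sum_i\sum_{t\in S_i\text{ heavy}}\frac1{\lambda_t}\le\frac T{(1-\epsilon)^2D}.
\end{equation}
At most $T/\epsilon=o(N)$ sets contain a slot that is not heavy. By \eqref{eq:prod}--\eqref{eq:kraft} and Jensen's inequality, $\Lambda\ge\ell_p(\tau/(1-\epsilon)^2)-o(1)$. Now let $\epsilon\to0$.

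\subsection{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
\subsubsection{Proof of Case 1}
In Lemma~\ref{lem:ach} we have $w=(\lambda+o(1))T/D$. Optimizing $\lambda$ and $\zeta$ gives the upper bound on $\Pmo$. For the lower bound on $\Pst$, we may assume that $T=o(D^2)$ or $T=\Omega(D^2)$.

Suppose that $T=o(D^2)$, so that $K=1$ and $x=0$. In \eqref{eq:harris}, a heavy slot contributes a factor at least $e^{-\kappa(p)/\lambda_t}$, and any other slot a factor at least $1-p$. Jensen's inequality and \eqref{eq:kraft} give
\[
\Lambda\ge\exp\Big\{-\frac{\kappa(p)T}{(1-\epsilon)^2D}+\frac{T\ln(1-p)}{\epsilon N}\Big\}-e^{-\epsilon^2D/2}.
\]
Since $N/D\to\infty$ and $T/D=o(D)$, letting $\epsilon\to0$ proves the claim. The case $T=\Omega(D^2)$ is treated in Appendix~\ref{app:conv}.

\subsubsection{Proof of Case 2}
If $nD/T\to v>x/p$, the standard binomial tail estimate gives
\[
-\ln\phi(n)=\big(v\,d(x/v\|p)+o(1)\big)T/D.
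\]
By \eqref{eq:mean}, $\E X\le(1+o(1))T/(eD)$. By Markov's inequality, $X\le(1+\epsilon)T/(eD)$ with probability bounded away from zero. This proves the converse.

For achievability, put each slot in each $S_i$ independently with probability $1/(D+1)$. For a given pair and $D$ interferers, the number of collision-free slots is binomial with mean $(1+o(1))T/(eD)$. It falls below $(1-\epsilon)T/(eD)$ with probability $e^{-\Omega(T/D)}=o(N^{-D-1})$. So some choice of sets avoids all these events, and we use it in every frame.

\subsection{An Auxiliary Concave Function}\label{app:gamma}
For $\theta>0$ put $\kappa_\theta=\kappa(1-e^{-\theta})$.

\begin{lemma}\label{lem:gamma}
The function $\theta\mapsto\kappa_\theta$ is smooth and concave, with values in $(0,1)$. There is a jointly concave $C^1$ function $\Gamma(\theta,s)$ on $(0,\infty)\times[0,\infty)$ such that:
\begin{enumerate}
\item[(i)] $0\le\Gamma\le s$ and $0\le\partial_s\Gamma\le1$;
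\item[(ii)] $\Gamma(\theta,s)\to\theta$ as $s\to\infty$, locally uniformly in $\theta$;
\item[(iii)] $s^2\,\partial_s\Gamma\le\kappa_\theta(e^\Gamma-1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $b>0$ define
\[
g(\theta,b)=-\ln\big(1-(1-e^{-\theta})e^{-b}\big),\quad z=e^g,\quad\beta=\frac1{e^\theta-1},\quad\sigma=\beta(z-1),\quad\psi(b)=\frac{1-e^{-b}}b.
\]
Direct computation gives
\[
\partial_bg=-(z-1),\qquad\partial_\theta g=\sigma,\qquad\partial_\theta\sigma=-\sigma(1-\sigma),\qquad1-\sigma=z(1-e^{-b}).
\]
Also $b(z-1)\le b/(e^b-1)<1$, so $bz$ increases with $b$. For $b\le1$ we have $\psi(b)>5/8$, and hence
\begin{equation}\label{eq:key}
\psi(b)(2-bz)=2\psi(b)-1+\sigma\ge\tfrac54\,\beta(z-1)>0.
\end{equation}

A critical point of $b\mapsto bg$ satisfies $b=g/(e^g-1)<1$. The second derivative there is $-(z-1)(2-bz)<0$. So the maximizer $b_*$ is unique and smooth in $\theta$. Put $s_*=g(\theta,b_*)$ and $z_*=e^{s_*}$. Then $s_*=b_*(z_*-1)<1$ and $\kappa_\theta=b_*s_*<1$. With dots denoting derivatives in $\theta$, we also have $\dot\kappa_\theta/\kappa_\theta=\beta/b_*$. Define
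\[
\Gamma(\theta,s)=\begin{cases}s,&s\le s_*,\\ g(\theta,\kappa_\theta/s),&s\ge s_*.\end{cases}
\]
The function $g(\theta,\kappa_\theta/s)-s$ is nonpositive and vanishes on the curve $s=s_*$. Its gradient therefore vanishes there, so $\Gamma$ is $C^1$ with a locally Lipschitz gradient. Property (ii) is clear. Property (iii) is an equality for $s\ge s_*$, and it follows from \eqref{eq:mono} for $s<s_*$. Property (i) will follow from concavity.

To prove concavity, it suffices to check the Hessian where $s>s_*$. Take a point with $b=\kappa_\theta/s\le b_*$, and let $\rho$ be the value of $\kappa_\theta/(b^2(z-1))$ at that point. In the coordinates $(\theta,b)$, the function $\rho\Gamma-s$ is
\[
F(\theta,b)=\rho g(\theta,b)-\kappa_\theta/b.
\]
At the chosen point $F_b=0$, so the Hessians in the two coordinate systems are congruent. There we have
\begin{align*}
F_{bb}&=-\rho(z-1)(2-bz)/b<0,\\
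F_{b\theta}&=-\rho(z-1)\beta(z-1/b_*),\\
F_{\theta\theta}&=-\rho(z-1)\big[\beta(1-\sigma)+b\ddot\kappa_\theta/\kappa_\theta\big].
\end{align*}
Consequently
\begin{equation}\label{eq:schur}
F_{\theta\theta}-\frac{F_{b\theta}^2}{F_{bb}}=-\rho(z-1)b\Big[\frac{\ddot\kappa_\theta}{\kappa_\theta}+\beta Q(b)\Big],\qquad
Q(b)=z\psi(b)-\beta\frac{(z-1/b_*)^2}{2-bz}.
\end{equation}

At $b=b_*$ we have $\rho=1$, and then $\max_bF=0$ for every $\theta$. The left side of \eqref{eq:schur} is the second derivative of this maximum, so $\ddot\kappa_\theta/\kappa_\theta=-\beta Q(b_*)$. Since $1/b_*=(e^{s_*}-1)/s_*$ lies in $[\sqrt{z_*},z_*]$, \eqref{eq:key} gives
\[
Q(b_*)\ge\psi(b_*)\big(z_*-\tfrac45(z_*-1)\big)>0.
\]
Hence $\kappa_\theta$ is concave.

It remains to show that $Q(b)\ge Q(b_*)$ for $b\le b_*$. For such $b$ we have $z\ge z_*$, $\psi(b)\ge\psi(b_*)$ and $2-bz\ge2-b_*z_*$. Therefore
\[
Q(b)-Q(b_*)\ge(z-z_*)\Big[\psi(b)-\beta\frac{z+z_*-2/b_*}{2-bz}\Big].
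\]
Moreover,
\[
z+z_*-2/b_*\le z-1+(\sqrt{z_*}-1)^2=z-1+(z_*-1)\tanh(s_*/4)\le\tfrac54(z-1).
\]
By \eqref{eq:key}, the bracket is nonnegative.
\end{IEEEproof}

\subsection{Proof of the Converse in Case 1 for $T=\Omega(D^2)$}\label{app:conv}
Three known ideas enter this proof. Step 1 discards sets with a rare small subset, as in \cite{Fur}. Step 3 resamples a set given a planted part, as in proofs of the spread lemma \cite{MNSZ}. It also conditions on a little information to stabilize marginals, as in the entropy regularity lemma \cite{Tao} and the pinning lemma \cite{Mon}.

Fix $\epsilon\in(0,1/4)$ and a positive integer $M$. Put
\[
\delta=\epsilon^3,\quad k=\frac T{\epsilon^2D},\quad h=\Big\lfloor\frac{(1-\epsilon)D}M\Big\rfloor,\quad r=Mh,\quad a=\Big\lfloor\frac{\log_DN}4\Big\rfloor,\quad\eta=\frac1{\ln D}.
\]
The hypotheses give $k=\Omega(D)$ and $k/r=o(a)$. For large $D$ we also have $T/r\le k$ and $K\le k$. Constants $C$ may depend on $p$ and $\epsilon$, but not on $M$. Terms $o(\cdot)$ refer to $D\to\infty$ with $\epsilon$ and $M$ fixed.

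\emph{Step 1: Preparation.}
We first choose a compact interval $\Theta\subset(0,\infty)$ and a continuous convex function $\chi$ on it such that
\begin{align}
-\ln\phi(n)&\le\max_{\theta\in\Theta}\{\theta n-\chi(\theta)\}+\delta k+o(k)\qquad(0\le n\le k),\label{eq:term}\\
\max_{\theta\in\Theta}\{\kappa_\theta T/r-\chi(\theta)\}&\le\big(\cE_p(x)+2\epsilon+o(1)\big)T/D.\label{eq:init}
\end{align}
If $K=1$, take the single point $\Theta=\{-\ln(1-p)\}$ and $\chi=0$.

Otherwise $T/D^2\to\infty$. Let $\theta(\zeta)=-\ln(1-p+pe^{-\zeta})$, which is increasing, concave and bounded. Then
\[
-\ln\phi(n)\le\ln(n+1)+\sup_{\zeta\ge0}\{\theta(\zeta)n-\zeta(K-1)\}.
\]
Indeed, if $K-1<pn$, use the standard lower bound on the binomial probability at $K-1$. If not, use the probability at a mode. Restricting $\zeta$ to $[\delta,\zeta_1]$, for a large constant $\zeta_1$, lowers the supremum by at most $\delta k$. Let $\Theta$ be the image of this interval, and put $\chi(\theta(\zeta))=\zeta(K-1)$. This gives \eqref{eq:term}. The identity $1-e^{-\theta(\zeta)}=p(1-e^{-\zeta})$ and the bound $\kappa_\theta<1$ give \eqref{eq:init}.

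Next, let $\nu(A)$ be the number of indices $i$ with $A\subseteq S_i$. Call $i$ \emph{exceptional} if some $A\subseteq S_i$ has $|A|\le a$ and $\nu(A)\le D$. The number of exceptional indices is at most
\[
D\sum_{j\le a}\binom Tj\le D^{2a+1}(1+D^{-2})^T\le N^{1/2+o(1)}.
\]

Draw the $D$ interferers of $J$ independently and uniformly from $[N]\setminus\{J\}$. Allowing repeats does not increase the loss. Let $U$ be the part of $S_J$ not covered by the first $D-r\ge\epsilon D$ of them. By \eqref{eq:mean}, $\E|U|\le\epsilon k$ for large $D$. So the event $G$ that $|U|\le k$ and $J$ is not exceptional has probability at least $1-2\epsilon$. Put $U_0=U$ on $G$ and $U_0=\emptyset$ otherwise. In both cases $\nu(A)>D$ for all $A\subseteq U_0$ with $|A|\le a$.

Let $J_1,\dots,J_r$ be the remaining interferers. Put $U_j=U_{j-1}\setminus S_{J_j}$ and
\[
V=-\ln\E\big[\phi(|U_r|)\mid J,U_0\big]\ge0.
\]
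By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Lambda\ge\E[\mathbf 1_Ge^{-V}]\ge(1-2\epsilon)\exp\{-\E V/(1-2\epsilon)\}.
\end{equation}

From now on we keep the law of $(J,U_0)$, but draw $J_1,\dots,J_r$ from a different law on $[N]\setminus\{J\}$, built in Step 3. Let $\cH_j$ be any history that includes $J,U_0,J_1,\dots,J_j$. The variational formula for relative entropy gives
\begin{equation}\label{eq:dv}
\E V\le\sum_{j=1}^r\cK_j-\E\ln\phi(|U_r|),\qquad\cK_j=\ln(N-1)-H(J_j\mid\cH_{j-1}).
\end{equation}

\emph{Step 2: The potential.}
Put $y(\theta,s)=\Gamma(\theta,s)+\delta$ and $\bar\theta=\max\Theta$. Choose a constant $\bar s>0$ with $y(\theta,\bar s)\ge\theta$ on $\Theta$. Sums over $t$ below run over $U_0$. For $u\in[0,1]$ and $\rho\in[0,1]^{U_0}$ define
\[
\Psi_{u,\rho}(\theta,s)=\sum_t\Big[\rho_t\,y(\theta,s_t)-u^2s_t-\delta\frac{s_t^2}{\bar s^2}\Big]+u\kappa_\theta\frac Tr-\chi(\theta)-\delta k\frac{\theta^2}{\bar\theta^2}.
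\]
Let $W(u,\rho)$ be its maximum over $\theta\in\Theta$ and $s\in[0,\bar s]^{U_0}$. Using $\Gamma\le s$ for the first bound and $s_t=\bar s$ for the second, we get
\begin{equation}\label{eq:ends}
W(1,\mathbf 1)\le\max_\theta\{\kappa_\theta T/r-\chi(\theta)\}+\delta k,\qquad
W(0,\rho)\ge\max_\theta\Big\{\theta\sum_t\rho_t-\chi(\theta)\Big\}-2\delta k.
\end{equation}

By Lemma~\ref{lem:gamma}, $\Psi_{u,\rho}$ is strongly concave, with modulus at least $1/C$, in the norm $(k\theta^2+\|s\|_2^2)^{1/2}$. In that norm, $\Psi_{u,\rho}-\Psi_{u',\rho'}$ has Lipschitz constant at most $C(\|\rho-\rho'\|_2+\sqrt k\,|u-u'|)$. So the maximizers $(\theta,s)$ and $(\theta',s')$ are unique, and their distance obeys a bound of the same form. By Cauchy--Schwarz,
\begin{equation}\label{eq:lip}
k|\theta-\theta'|+\|s-s'\|_1\le C\Big(\sqrt{k\|\rho-\rho'\|_1}+k|u-u'|\Big).
\end{equation}

For $u>0$ and the maximizer $(\theta,s)$, put $y_t=y(\theta,s_t)$ and
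\[
c_t=\frac{us_t}{r\rho_t},\qquad\gamma=\frac{\delta\lceil\kappa_\theta/\delta\rceil}{r^2},
\]
with $c_t=0$ when $s_t=0$. If $s_t>0$, optimality gives $\rho_t\,\partial_s\Gamma(\theta,s_t)\ge u^2+2\delta s_t/\bar s^2$. With Lemma~\ref{lem:gamma}(i) and (iii), this shows that whenever $c_t>0$,
\begin{equation}\label{eq:rates}
\rho_t\ge u^2,\qquad c_t\le C/r,\qquad c_t^2\rho_t\le\gamma(e^{y_t}-1).
\end{equation}

\emph{Step 3: The biased choice of interferers.}
Divide the $r$ steps into $M$ stages of $h$ steps. Let $B_m=U_{mh}$ and $u_m=1-m/M$. At the end of stage $m$ we generate a finite-valued variable $\omega_m$, specified below. Put
\[
\cF_m=(J,U_0,\omega_1,\dots,\omega_m),\qquad\rho^m_t=\PP\{t\in B_m\mid\cF_m\},\qquad W_m=W(u_m,\rho^m).
\]
The history $\cH_j$ consists of $J,U_0,J_1,\dots,J_j$ and all $\omega_m$ with $mh\le j$.

Stage $m$ uses the rates $c_t$ computed from $(u_{m-1},\rho^{m-1})$. In step $j$ of this stage, toss a fresh coin with heads probability $c_t$ for each $t\in U_0$. Let $A_j$ be the set of slots of $U_{j-1}$ whose coin shows heads, keeping only the first $a$ if there are more. Choose $J_j$ uniformly among the $\nu(A_j)-1$ indices $i\ne J$ with $A_j\subseteq S_i$.

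The variable $\omega_m$ is generated from $(\cF_{m-1},B_m)$ and fresh randomness. Among all finite-valued $\omega$ of this kind, choose one for which
\[
\E\sum_t\PP\{t\in B_m\mid\cF_{m-1},\omega\}^2-\eta^{-m}I(\omega;B_m\mid\cF_{m-1})
\]
is nonnegative and within $\eta k$ of its supremum. The first term is at most $k$, so
\begin{equation}\label{eq:info}
I(\omega_m;B_m\mid\cF_{m-1})\le\eta^mk.
\end{equation}

The objective depends only on the joint law of $(\cF_{m-1},B_m,\omega)$. Hence $(\omega_m,Y)$ is a competitor for any finite-valued $Y$. Orthogonality of conditional expectations, the chain rule and Cauchy--Schwarz now give
\begin{equation}\label{eq:stable}
I(Y;B_m\mid\cF_m)\le\eta^{m+1}k\quad\Longrightarrow\quad\E\sum_t\big|\PP\{t\in B_m\mid\cF_m,Y\}-\rho^m_t\big|\le k\sqrt{2\eta}=o(k).
\end{equation}
This is trivially true for $m=0$. For large $D$, its hypothesis holds in three cases:
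\begin{itemize}
\item $Y=\omega_{m+1}$, by \eqref{eq:info} and data processing;
\item $Y=A_j$ for $j$ in stage $m+1$, since $H(A_j\mid\cF_m)\le Ck(\ln r)/r$;
\item $Y=|B_m|$, since its entropy is at most $\ln(k+1)$ and $k=\Omega(D)$.
\end{itemize}

\emph{Step 4: The cost of one step.}
Fix a stage $m$. Write $u,\rho,\theta,s,y,c,\gamma$ for the quantities at index $m-1$, and use primes for index $m$. Let $j$ be a step of this stage, and write $A=A_j$.

Given $(\cH_{j-1},J_j)$, the later history is independent of $A$. Expanding $H(A,J_j\mid\cH_{j-1})$ in two ways therefore gives
\[
\cK_j=\E\ln\frac{N-1}{\nu(A)-1}-H(A\mid\cH_{j-1})+H(A\mid\cH_r).
\]
Since $A\subseteq S_J$, we have $H(J\mid A)\le\E\ln\nu(A)$. As $J$ is uniform, this says $\E\ln(N/\nu(A))\le I(J;A)$. Using $\nu(A)>D$, and that $\cF_{m-1}$ includes $J$, we obtain
\begin{equation}\label{eq:four}
\cK_j\le H(A)-H(A\mid\cF_{m-1})-H(A\mid\cH_{j-1})+H(A\mid\cH_r)+1/D.
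\end{equation}

We bound the two positive terms by cross-entropy. Comparing with independent slots of odds $\gamma$ gives
\[
H(A)\le H(\gamma)+\E\big[T\gamma+|A|\ln(1/\gamma)\big].
\]
Here $H(\gamma)=o(k/r)$. Indeed, it is zero when $\Theta$ is a point, and otherwise it is bounded while $k/r\to\infty$. Next, $A\subseteq U_{j-1}\setminus U_j$, and both this set and $y'$ are determined by $\cH_r$. Comparing with independent slots of odds $e^{y'_t}-1$ in this set gives
\[
H(A\mid\cH_r)\le\E\Big[\sum_{t\in U_{j-1}\setminus U_j}y'_t-\sum_{t\in A}\ln(e^{y'_t}-1)\Big].
\]

For the two negative terms, reveal $A$ slot by slot. A bit of mean $v$ has entropy at least $v\ln(e/v)-v^2$. Given $\cH_{j-1}$ and $A\cap[t-1]$, slot $t$ lies in $A$ with probability $0$ or $c_t$. Hence
\[
H(A\mid\cH_{j-1})\ge\E\sum_{t\in A}\ln\frac e{c_t}-\frac{Ck}{r^2}.
\]
Given $\cF_{m-1}$ and $A\cap[t-1]$, that probability is at most $c_t\hat\rho_t$, where
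\[
\hat\rho_t=\PP\{t\in B_{m-1}\mid\cF_{m-1},A\cap[t-1]\}.
\]
By \eqref{eq:stable} with $Y=A$ and Jensen's inequality, $\E\|\hat\rho-\rho\|_1=o(k)$. When $c_t>0$, \eqref{eq:rates} and $u\ge1/M$ give $\ln(\hat\rho_t/\rho_t)\le M^2|\hat\rho_t-\rho_t|$. Since $c_t\le C/r$, it follows that
\[
H(A\mid\cF_{m-1})\ge\E\sum_{t\in A}\ln\frac e{c_t\rho_t}-o(k/r).
\]

Insert these four bounds in \eqref{eq:four}. Each slot of $A$ contributes
\[
\ln\frac{c_t^2\rho_t}{\gamma(e^{y'_t}-1)}-2\le C|y_t-y'_t|-2,
\]
by \eqref{eq:rates} and $y_t,y'_t\ge\delta$. Thus, uniformly in $j$,
\begin{equation}\label{eq:step}
\cK_j\le\E\Big[T\gamma-2|A_j|+\sum_{t\in U_{j-1}\setminus U_j}y'_t+C\sum_{t\in A_j}|y_t-y'_t|\Big]+o(k/r).
\end{equation}

\emph{Step 5: The cost of one stage.}
Put
\[
\mu_m=\E|B_{m-1}\setminus B_m|,\qquad v_m=\E\big[k|\theta-\theta'|+\|s-s'\|_1\big].
\]
We sum the four terms of \eqref{eq:step} over the stage.

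(a) The first term contributes $hT\gamma\le\kappa_\theta T/(rM)+\delta k/M$.

(b) If $n$ coins of $U_{j-1}$ show heads, the cap removes $(n-a)_+\le n(n-1)/a$ slots. This has mean at most $(Ck/r)^2/a=o(k/r)$. Since $U_{j-1}\supseteq B_m$ and $c_t\rho_t=us_t/r$,
\[
\sum_j\E|A_j|\ge h\,\E\sum_{t\in B_m}c_t-o(k)\ge\frac uM\E\sum_ts_t-\frac CM\mu_m-o(k).
\]

(c) Let $\tilde\rho_t=\PP\{t\in B_{m-1}\mid\cF_m\}\ge\rho'_t$. By \eqref{eq:stable} with $Y=\omega_m$, we have $\E\|\tilde\rho-\rho\|_1=o(k)$. Hence
\begin{equation}\label{eq:move}
\E\|\rho-\rho'\|_1\le\mu_m+o(k).
\end{equation}
As $y'$ is bounded and determined by $\cF_m$, the third term contributes $\E\sum_ty'_t(\rho_t-\rho'_t)+o(k)$. The inequality $W_{m-1}\ge\Psi_{u,\rho}(\theta',s')$ and the identity $W_m=\Psi_{u',\rho'}(\theta',s')$ give
\[
\sum_ty'_t(\rho_t-\rho'_t)\le W_{m-1}-W_m+\frac{2u}M\sum_ts'_t-\frac{\kappa_{\theta'}T}{rM}.
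\]

(d) Let $Z_t$ indicate that the coin of slot $t$ shows heads at least once in the stage. The sets $A_j$ are disjoint, so $\sum_j\mathbf 1\{t\in A_j\}\le Z_t$. Given $\cF_{m-1}$, the $Z_t$ are independent with means at most $C/M$. By data processing and \eqref{eq:info},
\[
\sum_tI(Z_t;\omega_m\mid\cF_{m-1})\le I\big((Z_t)_t;\omega_m\mid\cF_{m-1}\big)\le\eta k,
\]
where $Z_t=0$ outside $U_0$. By Pinsker's inequality and Cauchy--Schwarz, conditioning also on $\omega_m$ changes these means by $o(k)$ in expected total. Therefore
\[
\E\sum_tZ_t|y_t-y'_t|\le\frac CMv_m+o(k).
\]

Now add (a)--(d). The terms in $s,s'$ and those in $\kappa_\theta,\kappa_{\theta'}$ cancel up to $Cv_m/M$. We get
\begin{equation}\label{eq:stage}
\sum_{j\text{ in stage }m}\cK_j\le\E[W_{m-1}-W_m]+\frac{\delta k}M+\frac CM(\mu_m+v_m)+o(k).
\end{equation}

\emph{Step 6: Summing over the stages.}
We have $\sum_m\mu_m\le k$. By \eqref{eq:lip}, \eqref{eq:move} and Cauchy--Schwarz, $\sum_mv_m\le Ck\sqrt M+o(k)$. So \eqref{eq:stage} gives
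\[
\sum_{j=1}^r\cK_j\le\E W_0-\E W_M+\delta k+Ck/\sqrt M+o(k).
\]
By \eqref{eq:stable} with $Y=|B_M|$, the difference $|U_r|-\sum_t\rho^M_t$ has mean absolute value $o(k)$. Hence \eqref{eq:term} and \eqref{eq:ends} give
\[
-\E\ln\phi(|U_r|)\le\E W_M+3\delta k+o(k).
\]
Since $\rho^0=\mathbf 1$, we conclude from \eqref{eq:dv}, \eqref{eq:ends} and \eqref{eq:init} that
\[
\E V\le\big(\cE_p(x)+2\epsilon\big)\frac TD+5\delta k+\frac{Ck}{\sqrt M}+o(k).
\]
Choose $M$ so that $C/\sqrt M\le\delta$, and recall that $\delta k=\epsilon T/D$. Then $\E V\le(\cE_p(x)+9\epsilon)T/D$ for large $D$. Inserting this in \eqref{eq:jensen} and letting $\epsilon\to0$ completes the proof of Theorem~\ref{thm:exp}.

\end{document}
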